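# A SHARP THRESHOLD FOR SPURIOUS VARIABLE SELECTION IN TWO-CLUSTER COMPOSITE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Composite regression (Huang (2017)) adds a k-means term with weight $\tau$ to clusterwise least squares, and selects variables by an adaptive LASSO with parameter $\lambda_n\to0$. We study its global minimizer when two regressions with intercepts are fitted, in fixed dimension, to data from one linear model with independent errors. For normal errors and any covariates with a nonsingular covariance matrix, the true slopes minimize the population criterion up to $\tau_*=(1-2/\pi)\sigma^2/\nu$, where $\nu$ is the largest covariance eigenvalue. They fail to do so on an interval starting there. Suppose also that the covariates have a density, four moments, and a unique leading principal direction with no zero loading. Then every uninformative variable is selected just above $\tau_*$. At $\tau_*$ the unpenalized slopes converge at rate $n^{-1/6}$, and selection is consistent if and only if $n^{2/3}\lambda_n\to\infty$. If the covariates are also bounded, then for every $\lambda_n=o(n^{-1/2})$ we construct an error density whose population minimizer is unique and has the true slopes, yet every uninformative variable is selected with probability tending to one and convergence is slower than any prescribed rate.

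*Key words and phrases:* Adaptive LASSO, clusterwise regression, k-means clustering, phase transition, selection consistency, singular Hessian.

## 1. Introduction

Consider twenty jointly normal covariates with unit variances and common correlation $0.05$, and let $y=x_1+\epsilon$ with an independent standard normal error. Fit the composite regression of Huang (2017) with two clusters, weighting the regression and clustering terms equally. The data have no sub-clusters, so one might expect two regressions on $x_1$ alone. We prove instead that, for every vanishing penalty sequence, one of the two regressions almost surely contains all twenty variables for all large $n$.

The cause is that clusters are formed from the response and the covariates together. When the weight $\tau$ of the clustering term is small, the best partition splits the sample by the sign of the error. As $\tau$ grows, it pays to tilt the boundary toward the leading principal component. Inside a tilted cluster the error is correlated with that component, as in Berkson's (1946) selection effect, and least squares fits the correlation.

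We locate the onset of tilting exactly. For normal and certain other errors, it depends on the covariate distribution only through the largest covariance eigenvalue. The proof bounds the criterion over all partitions, so it identifies the global minimizer at the threshold itself.

This lets us test Huang's two theorems. The first gives consistency for a unique population minimizer. The second asserts that the zero coefficients of that minimizer are recovered when $n\lambda_n\to\infty$ and $n^{1/2}\lambda_n\to0$. In the model with intercepts, we show that no rate can be added to the first, and that the second fails, for a suitable error density, for *every* sequence $\lambda_n$ it allows. We also give a counterexample to the second theorem without intercepts. All results concern two clusters, fixed dimension, fixed $\tau$, and global minimizers.

Section 2 gives the model and related work, and Section 3 states the theorems. Section 4 has examples and Section 5 concludes. Conditions and proofs are in the appendices.

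## 2. Model

### 2.1. Formulation

Let $(\mathbf x_i,y_i)$, $i\le n$, be independent copies of $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$, where
$$y=\alpha+\mathbf x^T\boldsymbol\beta+\epsilon$$
and $\epsilon$ is independent of $\mathbf x$. Let $\Sigma$ be the covariance matrix of $\mathbf x$, with largest eigenvalue $\nu$ and a corresponding unit eigenvector $\mathbf v$. Put $X=\mathbf v^T(\mathbf x-E\mathbf x)$.

For $\tau>0$ and $A=\{(\alpha_k,\boldsymbol\beta_k,\boldsymbol\mu_k):k=1,2\}$, set
$$\phi_k=(y-\alpha_k-\mathbf x^T\boldsymbol\beta_k)^2+\tau\|\mathbf x-\boldsymbol\mu_k\|^2,\qquad g_A=\min(\phi_1,\phi_2).$$
Write $\Phi(A)=Eg_A$, and $\Phi_n(A)$ for the sample mean of $g_A$. The pilot estimator $\tilde A$ minimizes $\Phi_n$, and the composite estimator $\hat A$ minimizes
$$\Phi_n(A)+\lambda_n\sum_{k=1}^2\sum_{j=1}^d\frac{|\beta_{kj}|}{|\tilde\beta_{kj}|}.\tag{2.1}$$
Here $0/0=0$, and $\lambda_n\to0$ throughout. Huang leaves intercepts out of his notation but fits them in his simulations. We make them explicit.

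Variable $j$ is *uninformative* if $\beta_j=0$. *Selection is consistent* if, with probability tending to one, $\hat\beta_{kj}=0$ exactly when $\beta_j=0$. Uniqueness of minimizers is understood up to labels.

### 2.2. The threshold

Let $\epsilon$ have variance $\sigma^2$ and an even density $f$. Define
$$a=E|\epsilon|,\qquad \kappa=\frac{a}{2f(0)}-a^2,\qquad \tau_*=\frac\kappa\nu .$$
For normal errors $\kappa=(1-2/\pi)\sigma^2$, and for Laplace errors $\kappa=0$. Splitting by the sign of $\epsilon$ gives
$$\bar A=\{(\alpha+a,\boldsymbol\beta,E\mathbf x),\ (\alpha-a,\boldsymbol\beta,E\mathbf x)\},\qquad \Phi(\bar A)=\sigma^2-a^2+\tau\operatorname{tr}\Sigma .$$

### 2.3. Related work

The unpenalized criterion appears in Stanforth, Kolossov and Mirkin (2007) and Manwani and Sastry (2012). Huang (2017) added the penalty of Zou (2006) and an asymptotic theory modeled on Pollard (1981). Hard assignment has long been known to bias estimates (Bryant and Williamson (1978)), and Brusco et al. (2008) warned that clusterwise regression overfits. Khalili et al. (2026) study selection in overspecified mixtures of regressions, using a likelihood criterion.

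The inequality $\kappa>0$ is Flury's (1990) condition for symmetric two-means centers to be locally optimal. Slow rates for k-means with a singular Hessian were found by Serinko and Babu (1992) and Radchenko (2008). Radchenko treats a Laplace variable paired with a binary one, and shows in general how a quartic criterion leads to the rate $n^{-1/6}$. Our passage from population expansions to estimators follows his method and that of Pollard (1982). Zou (2006) noted that a slower pilot calls for a larger penalty. Our reduction to one principal component for normal covariates is in the spirit of Tarpey, Li and Flury (1995).

To our knowledge, the global threshold, the spurious selection above it, and the necessary and sufficient conditions on $\lambda_n$ below are new.

## 3. Asymptotic Properties

The conditions are stated in Appendix A. Condition 1 asks that $\Sigma$ be finite and nonsingular. Condition 2 restricts the error law, and holds for normal and Laplace errors. Condition 3 asks that $\mathbf x$ have a density and four moments, that $\nu$ be simple, and that every $v_j\ne0$.

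### 3.1. The population minimizer

**Theorem 1.** *Assume Conditions 1 and 2.*

*(a) If $0<\tau\le\tau_*$, then $\bar A$ minimizes $\Phi$. If $\mathbf x$ has a density, it is the only minimizer.*

*(b) If $f>0$ everywhere, there is a $\tau^*$ with $\tau_*<a^2/\nu\le\tau^*\le\infty$ such that $\Phi$ has a minimizer with $\boldsymbol\beta_1=\boldsymbol\beta_2=\boldsymbol\beta$ if and only if $\tau\notin(\tau_*,\tau^*)$.*

*(c) In (b), $\tau^*=\infty$ if $X$ takes two values with equal probability. If $\mathbf x$ and $\epsilon$ are normal, then $\tau^*\ge\sigma^2/\{(1-2/\pi)\nu\}$.*

### 3.2. Selection on either side of the threshold

**Theorem 2.** *Assume Conditions 1 and 2. In (a)–(c) assume also Condition 3 and $\kappa>0$.*

*(a) If $\tau<\tau_*$ and $n\lambda_n\to\infty$, selection is consistent.*

*(b) There is a $\tau_1>\tau_*$ such that, for $\tau_*<\tau<\tau_1$,*
$$\liminf_n\ \min_{k,j}|\hat\beta_{kj}-\beta_j|>0\quad\text{almost surely}.$$

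*(c) If $\mathbf x$ and $\epsilon$ are normal and $1-2/\pi<\tau\nu/\sigma^2<(1-2/\pi)^{-1}$, then*
$$\liminf_n\ \max_k\min_j|\hat\beta_{kj}-\beta_j|>0\quad\text{almost surely}.$$

*(d) If $f>0$ everywhere and $\tau_*<\tau<\tau^*$, then $\liminf_n\max_k\|\hat{\boldsymbol\beta}_k-\boldsymbol\beta\|>0$ almost surely.*

The interval in (c) is about $(0.363,2.752)$, and the example of Section 1 has $\tau\nu/\sigma^2=1.95$. Theorem 2 does not contradict Huang, who defines uninformative variables through the population minimizer. It shows that the zeros of that minimizer can differ completely from those of the regression function.

### 3.3. Selection at the threshold

At $\tau_*$ the two definitions agree, by Theorem 1(a). Let $\Pi$ be the $L^2$ projection onto affine functions of $\mathbf x$, and put
$$Q=\frac{\pi^3}{32}\left\{\frac{EX^4}{3}-\Big(\frac4\pi-1\Big)^2E(\Pi X^2)^2\right\},\qquad c_0=\frac{\sqrt{\nu(\pi/2-1)}}{2Q}.$$
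Since $(4/\pi-1)^2<1/3$, we have $Q>0$.

**Theorem 3.** *Assume Conditions 1 and 3, normal errors, and $\tau=\tau_*$. Then, with $Z$ standard normal,*
$$n^{1/6}(\tilde{\boldsymbol\beta}_1-\boldsymbol\beta,\ \tilde{\boldsymbol\beta}_2-\boldsymbol\beta)\ \to_d\ \sigma(c_0Z)^{1/3}(\mathbf v,\mathbf v).$$
*If some $\beta_j=0$, selection is consistent if and only if $n^{2/3}\lambda_n\to\infty$. If $n^{2/3}\lambda_n\to0$, then with probability tending to one no $\hat\beta_{kj}$ is zero.*

For normal errors, part of Huang's range of tuning sequences therefore survives. None of it survives when the error law may vary.

**Theorem 4.** *Fix $\tau>0$, a bounded $\mathbf x$ satisfying Conditions 1 and 3, and a $\boldsymbol\beta$ with a zero coordinate. Let $\mathcal F$ be the class of error densities satisfying Condition 2 with $\tau\le\tau_*$. For each of them, $\bar A$ is the unique minimizer of $\Phi$.*

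*(a) For all nonnegative sequences $\lambda_n=o(n^{-1/2})$ and $\delta_n\to0$, there is a compactly supported $f\in\mathcal F$ such that*
$$P\Big(\min_{k,j}|\hat\beta_{kj}-\beta_j|>\delta_n\Big)\to1 .$$

*(b) A sequence $\lambda_n\to0$ gives consistent selection for every $f\in\mathcal F$ if and only if $\liminf n^{1/2}\lambda_n>0$.*

The density in (a) does not change with $n$, and $\hat A\to\bar A$ almost surely under it.

## 4. Examples

### 4.1. Failure for every weight

Let $x_1=\pm1$ with equal probability. Let any other covariates be uncorrelated with $x_1$, with covariance eigenvalues in $(0,1)$. Let $y$ be Laplace and independent of $\mathbf x$. Then $\tau_*=0$ and $\tau^*=\infty$. By Theorem 2(d), for every $\tau>0$, almost surely some variable is selected for all large $n$, although none is informative. This remains true if $\tau$ is chosen from a fixed finite grid of positive values by any rule.

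### 4.2. Regression without intercepts

Huang's density condition, read literally, excludes a constant covariate. His selection theorem fails under that reading as well.

**Proposition 1.** *Let $\mathbf x$ be bounded and symmetric about zero, with a continuous density, and let it satisfy Conditions 1 and 3. Let $\zeta$ be bounded with a continuous density, let $y\sim N(0,1)$, and let $\mathbf x,\zeta,y$ be independent. Fit two clusters without intercepts to the covariates $(1+s\zeta,\mathbf x)$. For every small $s>0$ there is a $\tau>0$ at which the population minimizer is unique and has zero coefficients on $\mathbf x$, but for $\lambda_n=o(n^{-2/3})$ all estimated coefficients on $\mathbf x$ are nonzero with probability tending to one.*

The sequence $\lambda_n=n^{-3/4}$, for example, meets both of Huang's requirements.

## 5. Conclusion

Uniqueness of the population minimizer and existence of its second derivative do not justify variable selection in composite regression. The weight $\tau$ can make that derivative singular, and can move the minimizer to a dense vector, even in a normal linear model. For the models studied here, the usual theory holds below $\tau_*$ and breaks down at $\tau_*$.

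For normal data we have only a lower bound on $\tau^*$. We have not treated more than two clusters or weights that vary with $n$.

## Appendix A: Regularity Conditions

Let $\eta(h)$ be the $h$-quantile of $|\epsilon|$, and put $J(h)=\int_{|h|}^1\eta(u)\,du$, so that $J(0)=a$.

**Condition 1.** $E\|\mathbf x\|^2<\infty$ and $\Sigma$ is positive definite.

**Condition 2.** The density $f$ is even and continuous, $f(0)>0$, $\sigma^2<\infty$, $\kappa\ge0$, and
$$J(h)^2<(1-h^2)(a^2-\kappa h^2),\qquad 0<h<1.\tag{A.1}$$

**Condition 3.** The vector $\mathbf x$ has a density, $E\|\mathbf x\|^4<\infty$, the eigenvalue $\nu$ is simple, and $v_j\neq0$ for all $j$.

The last two requirements hold whenever all covariances are positive, by the Perron–Frobenius theorem.

Inequality (A.1) implies $\kappa\le a^2$. Also
$$J(h)/(1-h^2)\ge\eta(h)/2,\qquad 0<h<1.\tag{A.2}$$
If $\kappa=a^2$, then (A.1) bounds the left side by $a$. Hence $\kappa<a^2$ when $\epsilon$ is unbounded.

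*Normal errors satisfy Condition 2.* Take $\sigma=1$. Then $J=2f(\eta)$, $J'=-\eta$ and $\eta'=1/J$, so $(J^2)''=2\eta^2-2$. Therefore
$$J(h)^2=a^2-h^2+h^4\rho(h),\qquad \rho(h)=2\int_0^1(1-u)u^2\Big\{\frac{\eta(uh)}{uh}\Big\}^2du .$$
As $\eta$ is strictly convex with $\eta(0)=0$, the function $\rho$ is strictly increasing. From $J(1)=0$ we get $\rho(1)=1-a^2=\kappa$. Thus $J^2<a^2-h^2+\kappa h^4$, which is (A.1).

*Laplace errors satisfy Condition 2.* At unit scale, $h=1-e^{-\eta}$ and $J=(1+\eta)e^{-\eta}$. Then (A.1) reads $(1+\eta)^2<2e^\eta-1$, which holds for $\eta>0$.

*Huang's conditions.* When $\mathbf x$ has a continuous density, the models of Theorems 3 and 4 satisfy Huang's Conditions 1–6, with his Condition 5 applied to the nonconstant coordinates. Proposition 1 needs no such proviso. His Conditions 1 and 5 are immediate. Condition 2 is uniqueness, which is clear for one cluster and proved below for two. Conditions 3 and 4 follow by compactness, because hyperplanes have probability zero.

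His Condition 6 asks for the existence of the boundary integrals in the second derivative of $\Phi$. Its Jacobian is printed as the determinant of a nonsquare array, and we read it as the length of the gradient of $\phi_1-\phi_2$ in $(\mathbf x,y)$. In our models the boundary is $\{\epsilon=0\}$ and this length is bounded away from zero, so the integrals are finite.

## Appendix B: Proofs

Assume $E\mathbf x=0$, without loss of generality. Put $l_k=\alpha_k-\alpha+\mathbf x^T(\boldsymbol\beta_k-\boldsymbol\beta)$, so that $\phi_k=(\epsilon-l_k)^2+\tau\|\mathbf x-\boldsymbol\mu_k\|^2$. Labels are ordered so that $\alpha_1\ge\alpha_2$, with the penalty weights carried along. The letters $c$ and $C$ denote positive constants. The penalty at $\tilde A$ is at most $2d\lambda_n$, so
$$\Phi_n(\hat A)\le\min\Phi_n+2d\lambda_n.\tag{B.1}$$

### B.1. Proof of Theorem 1(a)

If $\chi(\epsilon)\in\{-1,1\}$ has mean $h$, then
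$$|E\epsilon\chi|\le J(h).\tag{B.2}$$
To see this, take $u=\operatorname{sign}(h)\eta(|h|)$. By symmetry,
$$E(\epsilon+u)\chi\le E|\epsilon+u|=E\max(|\epsilon|,|u|)=uh+J(h).$$
Apply the same bound to $-\chi$. Equality holds in (B.2) for $\chi=\operatorname{sign}(\epsilon+u)$. When $h=0$, it holds only for $\chi=\pm\operatorname{sign}\epsilon$.

Given $A$, let $\chi=1$ where $\phi_1\le\phi_2$ and $\chi=-1$ elsewhere. Let $k$ be the selected label, $h(\mathbf x)=E(\chi|\mathbf x)$ and $h_0=Eh$. If $|h_0|=1$, then $\Phi(A)\ge\sigma^2+\tau\operatorname{tr}\Sigma>\Phi(\bar A)$. So assume $|h_0|<1$.

Given $\mathbf x$, the value $l_k$ is a function of $\chi$. Regressing $\epsilon$ on $\chi$ and using (B.2) and (A.1),
$$E\{(\epsilon-l_k)^2|\mathbf x\}\ge\sigma^2-\frac{\{E(\epsilon\chi|\mathbf x)\}^2}{1-h^2}\ge\sigma^2-a^2+\kappa h^2.\tag{B.3}$$
When $|h|=1$ the fraction is read as zero, and the bound holds because $\kappa\le a^2$.

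Next, Cauchy–Schwarz gives $\|E\mathbf xh\|^2\le\nu\operatorname{Var}h$, and $Eh^2\le1$ gives $\operatorname{Var}h\le(1-h_0^2)Eh^2$. Regressing $\mathbf x$ on $\chi$,
$$E\|\mathbf x-\boldsymbol\mu_k\|^2\ge\operatorname{tr}\Sigma-\frac{\|E\mathbf xh\|^2}{1-h_0^2}\ge\operatorname{tr}\Sigma-\nu Eh^2.\tag{B.4}$$
Combining the two bounds,
$$\Phi(A)\ge\Phi(\bar A)+(\kappa-\tau\nu)Eh^2 .$$
Thus $\bar A$ is a minimizer when $\tau\le\tau_*$.

Suppose $A$ is also a minimizer and $\mathbf x$ has a density. Equality in (B.3) forces $h\in\{0,\pm1\}$ almost surely. Equality in (B.4) forces $h$ to be affine in $\mathbf x$. Hence $h$ is constant, and so zero. Equality in (B.3) now gives $l_1=-l_2\in\{\pm a\}$ almost surely, so these affine functions are constant. Equality in (B.4) gives $\boldsymbol\mu_1=\boldsymbol\mu_2=0$. Thus $A=\bar A$. ∎

### B.2. Three lemmas

**Lemma 1.** *Assume Conditions 1 and 2, and let $\mathbf x$ have a density. The set of minimizers of $\Phi$ is nonempty and compact. Every minimizing sequence approaches this set, and so do $\tilde A$ and $\hat A$ almost surely.*

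*Proof.* Suppose that
$$\limsup_nE\min(g_{A_n},T)\le\inf\Phi\quad\text{for every integer }T.\tag{B.5}$$
Pass to a subsequence along which each of the two parameter triples converges or has norm tending to infinity. In the second case, along a further subsequence, either $\|\boldsymbol\mu_k\|\to\infty$, or the coefficients of $l_k$ diverge and the normalized $l_k$ tends to a nonzero affine function. Either way $\phi_k\to\infty$ almost surely.

By bounded convergence and then $T\to\infty$, the limits of the convergent triples have risk at most $\inf\Phi$. Fewer than two triples have risk at least $\sigma^2+\tau\operatorname{tr}\Sigma>\inf\Phi$. So both converge, and the limit is a minimizer.

Minimizing sequences satisfy (B.5). For fixed $T$, the functions $\min(g_A,T)$ form a bounded VC-subgraph class, so they obey the uniform strong law. By (B.1), $\limsup\Phi_n(\hat A)\le\inf\Phi$ almost surely. Hence $\hat A$ satisfies (B.5), and likewise $\tilde A$. ∎

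For local calculations write
$$l_{1,2}=l\pm(a+D),\qquad l=a_0+\mathbf b^T\mathbf x,\qquad \boldsymbol\mu_{1,2}=\mathbf m\pm a\mathbf w/\tau,$$
with $D$ affine in $\mathbf x$. Let $\Delta$ collect $a_0,\mathbf b,\mathbf m,\mathbf w$ and the coefficients of $D$, and write $A=\bar A+\Delta$. Let $\mathbf e$ be the direction with $\mathbf b=\mathbf v$, $\mathbf w=-(\kappa/a^2)\mathbf v$ and all other coordinates zero. Along $\mathbf e$, both slope vectors move by $\mathbf v$. Put $\gamma=2af(0)=a^2/(a^2+\kappa)$ and
$$q(\Delta)=(1-\gamma)a_0^2+ED^2+\tau\|\mathbf m\|^2+\mathbf b^T\Sigma\mathbf b+\frac{a^2}\tau\|\mathbf w\|^2-\gamma(\mathbf b-\mathbf w)^T\Sigma(\mathbf b-\mathbf w).$$

**Lemma 2.** *Under Conditions 1 and 2, near $\bar A$,*
$$\Phi(A)-\Phi(\bar A)=q(\Delta)+o(\|\Delta\|^2),\tag{B.6}$$
$$|\Phi(A)-\Phi(A')|\le C(\|\Delta\|+\|\Delta'\|)\|\Delta-\Delta'\|.\tag{B.7}$$
*The remainder in (B.6) does not depend on $\tau$. The form $q$ is positive definite for $\tau<\tau_*$ and takes negative values for $\tau>\tau_*$. If $\tau=\tau_*>0$ and $\nu$ is simple, $q$ is nonnegative with kernel $\mathbb R\mathbf e$.*

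*Proof.* Put $t=\mathbf w^T(\mathbf x-\mathbf m)$. Then
$$g_A=(\epsilon-l)^2+(a+D)^2+\tau\|\mathbf x-\mathbf m\|^2+\frac{a^2}\tau\|\mathbf w\|^2-2|(\epsilon-l)(a+D)+at|.\tag{B.8}$$
For $U=(l,D,t)\in\mathbb R^3$ define $R(U)=2E_\epsilon|(\epsilon-l)(a+D)+at|-2a(a+D)$. Taking expectations,
$$\Phi(A)-\Phi(\bar A)=El^2+ED^2+\tau\|\mathbf m\|^2+\frac{a^2}\tau\|\mathbf w\|^2-ER(U).\tag{B.9}$$
The function $\psi(u)=E|\epsilon-u|$ is even, with $\psi(0)=a$ and $\psi''=2f$. For $D>-a$,
$$R(U)=2(a+D)\Big\{\psi\Big(l-\frac{at}{a+D}\Big)-a\Big\}.\tag{B.10}$$
So $R$ is $C^2$ near zero, and $R=\gamma(l-t)^2+o(\|U\|^2)$. Its definition gives a local Lipschitz constant $O(1+\|U\|)$ everywhere. Together these yield, for all $U$ and $U'$,
$$|R(U)-R(U')|\le C(\|U\|+\|U'\|)\|U-U'\|.$$
For small $\Delta$, the map $\Delta\mapsto U$ has Lipschitz constant $C(1+\|\mathbf x\|)$. This proves (B.7), and (B.6) follows by dominated convergence.

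Diagonalize $\Sigma$. An eigenvalue $\nu_i$ contributes to $q$ the binary form
$$\nu_i\Big\{(1-\gamma)b_i^2+2\gamma b_iw_i+\Big(\frac{a^2}{\tau\nu_i}-\gamma\Big)w_i^2\Big\}.$$
Since $(1-\gamma)a^2=\gamma\kappa$, its determinant is $\nu_i^2\gamma\{\kappa/(\tau\nu_i)-1\}$. When this vanishes, the kernel is $w_i=-(\kappa/a^2)b_i$. Finally, $\gamma<1$ when $\kappa>0$. The claims about $q$ follow. ∎

Under Conditions 1–3 with $0<\tau\le\tau_*$, the form $q(\Delta)+(\beta_{kj}-\beta_j)^2$ is positive definite for each $(k,j)$, because $v_j\ne0$. Hence, near $\bar A$,
$$\Phi(A)-\Phi(\bar A)\ge c\|\Delta\|^2-(\beta_{kj}-\beta_j)^2 .\tag{B.11}$$

**Lemma 3.** *Assume Conditions 1–3 and $0<\tau\le\tau_*$.*

*(i) There are vectors $\mathbf Z_n=O_p(1)$ such that, uniformly over any shrinking neighborhoods of $\bar A$,*
$$(\Phi_n-\Phi)(A)-(\Phi_n-\Phi)(A')=n^{-1/2}\{\mathbf Z_n+o_p(1)\}^T(\Delta-\Delta').$$
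*Moreover $\mathbf e^T\mathbf Z_n\to_dN(0,V)$, where $V=4\nu E\{|\epsilon|-1/(2f(0))\}^2>0$.*

*(ii) Let $\delta_n\ge0$. On the event $\min_{k,j}|\hat\beta_{kj}-\beta_j|\le\delta_n$,*
$$\Phi_n(\hat A)-\Phi_n(\bar A)\ge-O_p(\delta_nn^{-1/2}+n^{-1}).$$

*(iii) Let $L_n=\min\{\lambda_n/|\tilde\beta_{kj}|:\beta_j=0,\ k=1,2\}$. If $n^{1/2}L_n\to_p\infty$, selection is consistent.*

*Proof.* (i) Let $\dot g_A$ be the gradient in $\Delta$ of the selected $\phi_k$. Along a segment in parameter space, $\phi_1-\phi_2$ is a polynomial, so it vanishes identically or finitely often. Thus $g_A-g_{A'}$ is the line integral of $\dot g$.

Each coordinate of $\dot g_A$ is a sum of polynomials of bounded degree multiplied by indicators from a VC class. Near $\bar A$ these functions have the square-integrable envelope $C(1+\|\mathbf x\|)(1+\|\mathbf x\|+|\epsilon|)$. They therefore form a Donsker class (van der Vaart and Wellner (1996), Chapters 2.5, 2.6 and 2.10). They are $L^2$-continuous at $\bar A$ because $P(\epsilon=0)=0$.

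Asymptotic equicontinuity gives the expansion, with $\mathbf Z_n$ the empirical process evaluated at $\dot g_{\bar A}$. By (B.8),
$$\mathbf e^T\dot g_{\bar A}=-2X\{\epsilon-\operatorname{sign}(\epsilon)/(2f(0))\},$$
which has variance $V$.

(ii) Lemma 1 and Theorem 1(a) give $\hat\Delta\to0$. If $c\|\hat\Delta\|^2\ge2\delta_n^2$, then (B.11) and (i) bound the difference below by
$$c\|\hat\Delta\|^2/2-O_p(n^{-1/2})\|\hat\Delta\|\ge-O_p(n^{-1}).$$
Otherwise $\|\hat\Delta\|\le C\delta_n$, and we use (i) with $\Phi(\hat A)\ge\Phi(\bar A)$.

(iii) The informative coefficients are eventually nonzero by consistency, so assume some $\beta_j=0$. Put $r_n=n^{-1/2}+\lambda_n$ and $N=\sum_k\sum_{j:\beta_j=0}|\hat\beta_{kj}|$. Consistency of $\tilde A$ gives $L_n/r_n\to_p\infty$. It also shows that the penalty on the informative coefficients has Lipschitz constant $O_p(\lambda_n)$. Comparing (2.1) at $\hat A$ and $\bar A$,
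$$\Phi(\hat A)-\Phi(\bar A)+L_nN\le O_p(r_n)\|\hat\Delta\|.$$
This first gives $N=o_p(1)\|\hat\Delta\|$. Then (B.11) gives $\|\hat\Delta\|=O_p(r_n)$.

Now set the uninformative coefficients of $\hat A$ to zero. By (B.7) and (i), this lowers (2.1) by at least $\{L_n-O_p(r_n)\}N$. Since $\hat A$ is a minimizer, $P(N=0)\to1$. ∎

### B.3. Proof of Theorem 1(b) and (c)

Let $W$ be the optimal two-means distortion of $\mathbf x$. Taking $l_1=l_2=0$ shows that $\inf\Phi\le\sigma^2+\tau W$. Let $\mathcal T$ be the set of $\tau>0$ for which equality holds. This set is closed in $(0,\infty)$. It is also an upper interval, possibly empty, because $\Phi_{\tau'}\ge\Phi_\tau+(\tau'-\tau)W$ for $\tau'>\tau$.

Put $\tau^*=\inf\mathcal T$. For $\tau\in\mathcal T$, comparison with $\bar A$ gives $\tau(\operatorname{tr}\Sigma-W)\ge a^2$, while (B.4) gives $\operatorname{tr}\Sigma-W\le\nu$. Hence $\tau^*\ge a^2/\nu>\tau_*$.

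With the true slopes, $\Phi$ is the two-means criterion of $(\epsilon,\sqrt\tau\mathbf x)$, whose minimum is attained (Graf and Luschgy (2000), Section 4). So a minimizer of $\Phi$ with the true slopes exists for $\tau\in\mathcal T$, and by (a) also for $\tau\le\tau_*$.

Conversely, let $A$ be such a minimizer. There are three cases.

- If $\boldsymbol\mu_1=\boldsymbol\mu_2$, then (B.3) gives $\Phi(A)\ge\Phi(\bar A)$. Thus $\bar A$ is a minimizer, and $\tau\le\tau_*$ by Lemma 2.
- If $\alpha_1=\alpha_2$, then $\Phi(A)\ge\sigma^2+\tau W$, so $\tau\in\mathcal T$.
- Otherwise the first cluster is $\{\epsilon\ge u_0+\mathbf u^T\mathbf x\}$ with $\mathbf u\ne0$. As $f>0$, the variable $\mathbf u^T\mathbf x$ is nondegenerate in this cluster, and the conditional mean of $\epsilon$ there is a strictly increasing function of it. Their within-cluster covariance is therefore positive. Refitting $l_1$ lowers $\Phi$, a contradiction.

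This proves (b).

For (c), first let $X=\pm\sqrt\nu$. Use the partition $\chi=\operatorname{sign}\{\epsilon+\eta(h)\operatorname{sign}X\}$ with $0<h<1$. Every function of $X$ is affine, so the conditional means of $\epsilon$ can be fitted exactly. Hence
$$\inf\Phi\le\sigma^2-\frac{J(h)^2}{1-h^2}+\tau(\operatorname{tr}\Sigma-\nu h^2)\le\sigma^2+\tau W+(1-h^2)\Big\{\tau\nu-\frac{J(h)^2}{(1-h^2)^2}\Big\}.$$
By (A.2) the last term is negative for $h$ near one. So $\mathcal T$ is empty.

Now let $\mathbf x$ and $\epsilon$ be normal, with $\sigma=1$, and put $z=X/\sqrt\nu$. Split by the sign of $z\cos\vartheta+\epsilon\sin\vartheta$. In each cluster the covariance matrix of $(z,\epsilon)$ has determinant $\kappa=1-2/\pi$, and $z$ has variance $u=1-(2/\pi)\cos^2\vartheta$. The residual variance is then $\kappa/u$, so
$$\inf\Phi\le\tau(\operatorname{tr}\Sigma-\nu)+\min_{\kappa\le u\le1}(\tau\nu u+\kappa/u).$$
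Applying (B.2) and (A.1) to a linear projection of $\mathbf x$ shows that $W\ge\operatorname{tr}\Sigma-2\nu/\pi$; the proof of (B.2) allows $\chi$ to depend on other variables. So the value at $u=\kappa$ is at most $1+\tau W$. The derivative in $u$ there is $\tau\nu-1/\kappa$. Thus $\tau\notin\mathcal T$ when $\tau\nu<1/\kappa$. ∎

### B.4. Proof of Theorem 2

(a) The form $q$ is positive definite, so Lemmas 1, 2 and 3(i) give $\tilde\Delta=O_p(n^{-1/2})$. Then $n^{1/2}L_n\to_p\infty$, and Lemma 3(iii) applies.

(b) Let $\tau_i\downarrow\tau_*$, and let $A_i$ minimize $\Phi_{\tau_i}$. Since
$$\Phi_{\tau_*}(A_i)\le\Phi_{\tau_i}(A_i)\le\Phi_{\tau_i}(\bar A)\to\Phi_{\tau_*}(\bar A),$$
Lemma 1 gives $\Delta_i\to0$. By Lemma 2, $\Delta_i\ne0$ and $q_{\tau_*}(\Delta_i)\le o(\|\Delta_i\|^2)$. Hence the only limit points of $\Delta_i/\|\Delta_i\|$ are $\pm\mathbf e/\|\mathbf e\|$. So, for $\tau$ slightly above $\tau_*$, every minimizer has $\beta_{kj}\ne\beta_j$ for all $(k,j)$. Apply Lemma 1.

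(c) Let $A$ be a minimizer with partition $\chi$, and put $\mathbf z=\Sigma^{-1/2}\mathbf x$. Rotating the partition in $\mathbf z$ and refitting leaves the regression term unchanged. It replaces $\mathbf u=E\mathbf z\chi$ by any chosen vector of the same length. The clustering term is $\tau\{\operatorname{tr}\Sigma-\mathbf u^T\Sigma\mathbf u/(1-h_0^2)\}$. Optimality thus forces $\mathbf u$, and hence both $\boldsymbol\mu_k$, to lie in $\mathbb R\mathbf v$.

Write $\mathbf x=X\mathbf v+\mathbf x_\perp$ and $\boldsymbol\beta_k-\boldsymbol\beta=b_k\mathbf v+\mathbf c_k$ with $\mathbf c_k\perp\mathbf v$. The vector $\mathbf x_\perp$ is independent of $(X,\epsilon)$, and the term $\tau\|\mathbf x_\perp\|^2$ is common to $\phi_1$ and $\phi_2$. So $\Phi(A)$ is the average of $\Phi$ over the random parameters
$$\{(\alpha_k+\mathbf c_k^T\mathbf x_\perp',\ \boldsymbol\beta+b_k\mathbf v,\ \boldsymbol\mu_k):k=1,2\},$$
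where $\mathbf x'_\perp$ is an independent copy of $\mathbf x_\perp$. Almost all of these must be minimizers. The set of minimizers is bounded, so $\mathbf c_1=\mathbf c_2=0$. Theorem 1 gives $(b_1,b_2)\ne0$, and Lemma 1 finishes the proof.

(d) Let $M$ and $M_n$ be the minima of $\Phi$ and $\Phi_n$ under the true slopes. Theorem 1(b) gives $M>\inf\Phi$. The square root of the optimal two-means distortion is Lipschitz in the quadratic Wasserstein distance, so $M_n\to M$ almost surely. By Minkowski's inequality,
$$\Phi_n(\hat A)^{1/2}\ge M_n^{1/2}-\max_k\|\hat{\boldsymbol\beta}_k-\boldsymbol\beta\|\Big(n^{-1}\sum_i\|\mathbf x_i\|^2\Big)^{1/2}.$$
By (B.1), $\limsup\Phi_n(\hat A)\le\inf\Phi$ almost surely, and the claim follows. ∎

### B.5. Proof of Theorem 3

Rescale so that $\sigma=1$. Then $a^2=\gamma=2/\pi$, $\kappa=1-\gamma$, and $\psi(u)=a+f(0)(u^2-u^4/12)+O(u^6)$. By (B.10),
$$R(U)=\gamma\Big\{(l-t)^2+\frac{D(l^2-t^2)}a+\frac{D^2t^2}{a^2}-\frac{(l-t)^4}{12}\Big\}+O\{\min(\|U\|^5,\|U\|^4)\}.$$
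The expected remainder is $o(\|\Delta\|^4)$ by dominated convergence.

Write $\Delta=\theta\mathbf e+\xi$ with $\xi\perp\mathbf e$. Then $a_0$, $\mathbf m$ and the coefficients of $D$ are $O(\|\xi\|)$. Up to affine functions with coefficients $O(\|\xi\|)$, we have $l=\theta X$ and $t=-(1-\gamma)\theta X/\gamma$. The constant $\mathbf w^T\mathbf m$ in $t$ contributes $2a_0\mathbf w^T\mathbf m+(\mathbf w^T\mathbf m)^2=o(\|\xi\|^2)$ to $E(l-t)^2$. Substituting in (B.9),
$$\Phi(A)-\Phi(\bar A)=q(\xi)-\frac{2\gamma-1}{a\gamma}\theta^2E(DX^2)+\frac{\theta^4EX^4}{12\gamma^3}+o(\theta^4+\|\xi\|^2).$$
Let $\xi_0$ have $D=(2\gamma-1)\Pi X^2/(2a\gamma)$ and all other coordinates zero. Completing the square in $D$ gives
$$\Phi(A)-\Phi(\bar A)=Q\theta^4+q(\xi-\theta^2\xi_0)+o(\theta^4+\|\xi\|^2).\tag{B.12}$$

Near zero, the right side is at least $c(\theta^4+\|\xi\|^2)$. Consistency and Lemma 3(i) then give $\tilde\theta=O_p(n^{-1/6})$ and $\tilde\xi=O_p(n^{-1/3})$. Uniformly for bounded $u$ and bounded $\xi\perp\mathbf e$,
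$$n^{2/3}\{\Phi_n(\bar A+n^{-1/6}u\mathbf e+n^{-1/3}\xi)-\Phi_n(\bar A)\}=Qu^4+q(\xi-u^2\xi_0)+u\,\mathbf e^T\mathbf Z_n+o_p(1).$$
The leading part has a unique minimizer, at which $u^3=-\mathbf e^T\mathbf Z_n/(4Q)$. Here $V=4\nu(\pi/2-1)$. The argmin theorem gives the stated limit law, and also
$$n^{2/3}\{\min\Phi_n-\Phi_n(\bar A)\}\to_d-3Q|c_0Z|^{4/3}.\tag{B.13}$$

If $n^{2/3}\lambda_n\to\infty$, then $n^{1/2}L_n\to_p\infty$, and Lemma 3(iii) applies.

Suppose instead that $n^{2/3}\lambda_n\to\lambda<\infty$ along a subsequence. By (B.1), (B.13) and Lemma 3(ii) with $\delta_n=0$, along that subsequence
$$\liminf P(\hat\beta_{kj}\ne\beta_j\text{ for all }k,j)\ge P(3Q|c_0Z|^{4/3}>2d\lambda).$$
The right side is positive, and equals one if $\lambda=0$. The informative coefficients are nonzero by consistency. ∎

### B.6. Proof of Theorem 4

(a) Rescale $y$ so that $\tau\nu=1/4$. The idea is to perturb the uniform density, which satisfies (A.1) with equality.

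Let $\omega$ be continuous and nondecreasing on $[0,1]$, with $\omega(0)=0$ and $0<\omega\le1/4$ on $(0,1]$. Define
$$\Omega(h)=\int_0^h(h-u)\omega(u)\,du,\qquad p(h)=\Omega(h)(1-h)^{3/2},\qquad \eta(h)=h+p'(h).$$
Then
$$p''=\omega\,(1-h)^{3/2}-3\Omega'\,(1-h)^{1/2}+\tfrac34\Omega\,(1-h)^{-1/2}\ge-\tfrac34 .$$
So $\eta$ is bounded and increasing, with $\eta(0)=0$, $\eta'(0)=1$, $\eta'\ge1/4$, and $\eta'(h)\to\infty$ as $h\to1$. Thus $f(\pm\eta(h))=1/\{2\eta'(h)\}$ defines a continuous, even, compactly supported density. For this density,
$$J(h)=\frac{1-h^2}2-p(|h|),\qquad a=f(0)=\frac12,\qquad\kappa=\frac14 .$$
Since $J>0$ and $p>0$ on $(0,1)$, Condition 2 holds, and $\tau=\tau_*$.

For $|u|\le1$, the equality case of (B.2) with $h=|u|$ gives
$$\psi(u)\ge J(u)+u^2=\tfrac12+\tfrac12u^2-p(|u|).$$
Let $B$ be a bound for $2|X|$. For $B|\theta|\le1$, equations (B.9) and (B.10) yield
$$\Phi(\bar A+\theta\mathbf e)-\Phi(\bar A)=2\nu\theta^2-E\{\psi(2\theta X)-\tfrac12\}\le Ep(2|\theta X|)\le\omega(B|\theta|).$$

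Choose positive $\theta_n\to0$ with $\theta_n/(\delta_n+n^{1/2}\lambda_n+n^{-1/2})\to\infty$. For $u>0$, let $\omega_1(u)$ be the minimum of $1/4$ and the finitely many numbers $1/n$ with $B\theta_n\ge u$. This function is positive and nondecreasing. So $\omega(h)=\int_0^h\omega_1$ is admissible, and $\omega(B\theta_n)\le1/n$ for all large $n$.

Apply (B.1) and Lemma 3(i) at the better of the two points $\bar A\pm\theta_n\mathbf e$. This gives
$$\Phi_n(\hat A)-\Phi_n(\bar A)\le-\theta_nn^{-1/2}\{|\mathbf e^T\mathbf Z_n|+o_p(1)\}.\tag{B.14}$$
On the event $\min_{k,j}|\hat\beta_{kj}-\beta_j|\le\delta_n$, Lemma 3(ii) bounds the left side below by $-o_p(\theta_nn^{-1/2})$. Since $\mathbf e^T\mathbf Z_n$ has a nondegenerate normal limit, the probability of that event tends to zero.

(b) If $\liminf n^{1/2}\lambda_n>0$, consistency of $\tilde A$ gives $n^{1/2}L_n\to_p\infty$, and Lemma 3(iii) applies. Otherwise $\lambda_n$ agrees along a subsequence with a sequence that is $o(n^{-1/2})$. Apply (a) to that sequence. ∎

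### B.7. Proof of Proposition 1

Let $\alpha_k$ now be the coefficient of $1+s\zeta$, and write the first coordinate of the $k$th center as $1+c_k$. At $s=0$ the criterion is the earlier one with $\tau c_k^2$ added to $\phi_k$. At $(s,\tau)=(0,\tau_*)$, its unique minimizer is therefore $\bar A$ with $c_1=c_2=0$.

The $c_k$ add one coordinate each to $\mathbf m$ and $\mathbf w$. These enter $q$ only through $\tau\|\mathbf m\|^2+a^2\|\mathbf w\|^2/\tau$. Hence Lemma 2 and (B.12) hold at $s=0$ with $\xi$ enlarged.

The covariates are bounded, so $a+D$ stays away from zero near this minimizer. By (B.10), the criterion is smooth there, jointly in the parameters, $s$ and $\tau$. Its Hessian in $\xi$ is positive definite. By the implicit function theorem, local minimization over $\xi$ gives a smooth curve $\xi(\theta;s,\tau)$ and a smooth profile $F(\theta;s,\tau)$. The reflection $\mathbf x\mapsto-\mathbf x$ acts orthogonally on $\Delta$, preserves the criterion, and sends $\mathbf e$ to $-\mathbf e$. Thus $F$ is even in $\theta$.

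By Lemma 2, $\partial_\theta^2F(0;0,\tau)$ has the sign of $\tau_*-\tau$. By (B.12), $\partial_\theta^4F(0;0,\tau_*)=24Q>0$. So for small $s$ there is a $\tau(s)$, tending to $\tau_*$ as $s\to0$, at which $\partial_\theta^2F(0)=0$, while $\partial_\theta^4F>0$ on a fixed neighborhood. The only minimizer in that neighborhood has $\theta=0$.

The subsequence argument of Lemma 1, applied as $s\to0$, places every global minimizer in this neighborhood for small $s$. The global minimizer is therefore unique. It is fixed by the reflection, so its coefficients on $\mathbf x$ vanish. The symmetry $y\mapsto-y$ shows likewise that its boundary is $\{y=0\}$.

Fix such an $s$. The Hessian at the minimizer is nonnegative, with kernel spanned by $\mathbf e_s=\mathbf e+\partial_\theta\xi(0;s,\tau(s))$, and $\mathbf e_s\to\mathbf e$ as $s\to0$. For small $s$, this direction moves every coefficient of $\mathbf x$, and its score has positive variance. Hence Lemma 1, (B.11) and Lemma 3(i)–(ii) hold with the same proofs.

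Choose $\theta_n=o(n^{-1/6})$ with $\theta_n/(n^{1/2}\lambda_n+n^{-1/2})\to\infty$. At the points $\pm\theta_n$ of the profile curve, the excess population risk is $O(\theta_n^4)=o(\theta_nn^{-1/2})$. So (B.14) holds with $\mathbf e_s$ in place of $\mathbf e$. Lemma 3(ii) with $\delta_n=0$ completes the proof. ∎
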